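# Near-optimal hit rates from model aggregation for multiple categories under a majority condition

Claude

*Autonomous unpublished manuscript*

**Abstract**

Model averaging for a categorical response is usually trained on a squared error and judged by its hit rate. The weights that minimize the former can misclassify almost every observation, even when another average is always right. We construct a polynomial-time aggregation procedure, free of tuning parameters, that satisfies oracle inequalities for both criteria. Suppose that some average of $p$ candidate models always gives one category probability at least $1/2+\gamma$, and that the true probability of this category is an unknown nondecreasing function of the assigned probability, with values in $[1/2,1]$. The remaining probability may be spread over the other categories arbitrarily. With $n$ observations, the procedure then attains the Bayes hit rate up to $O(\gamma^{-1}\sqrt{\log(np)/n})$, for every covariate distribution and any number of categories. For $p\ge\max(n,\gamma^{-2})$ this rate is minimax up to a factor $\sqrt{\log(1/\gamma)}$. The predictor is randomized and is not itself a weighted average. It balances residuals against products of at most three candidates, and we show that balancing products of any fixed order is insufficient once the majority condition is relaxed.

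**Keywords:** Boosting, Hit rate, Massart noise, Model averaging, Model misspecification, Oracle inequality.

## 1 Introduction

An analyst who must assign subjects to one of several categories often has many fitted models and trusts none of them fully. Model averaging combines their probability forecasts with weights chosen from the data. The practical success of the combination is then measured by the hit rate, the probability that the predicted category is the observed one.

The theory has concentrated on smoother criteria. Hansen (2007) established asymptotic optimality under squared error. Wan et al. (2014) treated multinomial and ordered logit models, and Zhang et al. (2016) and Ando and Li (2017) treated generalized linear models. Li et al. (2020) averaged varying coefficient multinomial logit models over the choice of index variable and proved a convergence rate for the least squares weights. To raise the hit rate they added an AdaBoost reweighting step, which they supported numerically, and they left the ultra-high dimensional case open. Their work raises a basic question. If some average of the candidates classifies well, can a feasible procedure classify equally well?

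Some condition is needed. Competing with the best linear rule under arbitrary label noise is computationally hard under complexity assumptions (Daniely, 2016), and random noise already defeats boosting with a convex potential (Long and Servedio, 2010). For two categories, progress has come from the bounded noise condition of Massart and Nédélec (2006). Diakonikolas et al. (2019) attained error $\eta+\epsilon$ in polynomial time when the noise is at most $\eta$. Under a margin $\gamma$, Diakonikolas and Zarifis (2024) and Chandrasekaran et al. (2024) reduced the sample size to $\tilde O(\gamma^{-2}\epsilon^{-2})$. Chen et al. (2020) allowed the noise bound to decrease with the margin through a link function. For a known link, Chandrasekaran et al. (2024) obtained sample size $\tilde O(\gamma^{-2}\epsilon^{-4})$. They asked whether the extra factor $\epsilon^{-2}$, and the knowledge of the link, can be dispensed with. These are the results closest to ours.

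Three or more categories behave differently. Diakonikolas et al. (2025) proved a superpolynomial statistical query lower bound for attaining the optimal error with three categories under random classification noise. Efficient noise-tolerant methods have been obtained for Gaussian or log-concave covariates (Diakonikolas et al., 2026a, 2026b). Such assumptions are unnatural for the outputs of fitted models.

This paper makes three contributions. Firstly, we give one polynomial-time procedure with oracle inequalities for both the squared error and the hit rate. It approaches the Bayes hit rate when some average gives the Bayes category a majority and is correct about its probability up to an unknown monotone link with values in $[1/2,1]$. The bounds are free of the number of categories and allow $\log p=o(n)$. To our knowledge no such guarantee was available for three or more categories. Secondly, we show that the rate under a fixed margin is nearly minimax. For two categories the same argument removes both the factor $\epsilon^{-2}$ and the need to know the link, although our classifier, unlike that of Chandrasekaran et al. (2024), is not linear. Thirdly, we find the exact thresholds of the method. Products of three candidates suffice under the majority condition. Single candidates suffice if the link also stays above $2/3$, and not if it falls below. No fixed order suffices if the oracle average may fall short of one half.

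The forecasting device is borrowed. It belongs to defensive forecasting (Vovk et al., 2005), multicalibration (Hébert-Johnson et al., 2018) and omniprediction (Gopalan et al., 2022), in the game-theoretic form of Lee et al. (2022) and Noarov et al. (2023). Okoroafor et al. (2025) used threshold functions of the forecast to obtain root-$n$ rates, and Noarov and Roth (2026) applied defensive forecasting to binary boosting. The new step is a pointwise inequality, Lemma 2, which turns a cubic balancing condition into a hit rate guarantee for any number of categories.

Section 2 presents the procedure and its oracle inequalities. Section 3 studies their sharpness, and Section 4 concludes. All proofs are in the Appendix.

## 2 Methodology

### 2.1 Model averages and the hit rate

Let $(X_i,Y_i)$, $i=1,\dots,n$, be independent copies of $(X,Y)$, where $Y\in\{1,\dots,J\}$ and $J,n\ge2$. Let $\Delta$ be the probability simplex in $\mathbb R^J$, with vertices $e_1,\dots,e_J$, and put $q_j(x)=\Pr(Y=j\mid X=x)$.

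The candidates $h^{(1)},\dots,h^{(p)}$ are given measurable maps from the covariate space to $\Delta$. They may be the varying coefficient fits of Li et al. (2020), computed on a separate sample on which we condition. For $w\in\mathcal W=\{w\in[0,1]^p:\sum_sw_s=1\}$, write $h^w=\sum_sw_sh^{(s)}$.

For $\pi\in\Delta$, let $a=a(\pi)$ be the smallest index maximizing $\pi_j$, and let $v=v(\pi)=\pi_a$. A forecast $\hat\pi$ is assessed by

$$\mathrm{MSPE}(\hat\pi)=E\|q(X)-\hat\pi(X)\|^2,\qquad \mathrm{HR}(\hat\pi)=\Pr\{a(\hat\pi(X))=Y\}.$$

Here $\|\cdot\|$ is the Euclidean norm. Expectations are over a new observation and any independent randomization of $\hat\pi$, with the training sample held fixed. The Bayes hit rate is $\mathrm{HR}^*=E\max_jq_j(X)$.

**Example 1.** Let $J=p=2$ and $0<\gamma\le1/64$, and let $Y$ be a function of $X$. The first candidate always gives $Y$ probability $1/2+\gamma$. The second gives $Y$ probability $3/4$ on a set of probability $32\gamma$, and $1/2-\gamma$ elsewhere. Then

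$$\tfrac12\mathrm{MSPE}(h^w)=(1-32\gamma)(\tfrac12+\gamma-2\gamma w_1)^2+32\gamma\{\tfrac14+(\tfrac14-\gamma)w_1\}^2 .$$

This convex function has derivative at least $16\gamma(1/4-\gamma)-4\gamma(1/2+\gamma)>0$ at $w_1=0$. The optimal least squares weights therefore select the second candidate, whose hit rate is $32\gamma$. The first candidate has hit rate one.

### 2.2 Aggregation by balancing residuals

A *test* is a measurable function $c(x,\pi)\in[-1,1]^J$. We seek a forecast for which $E\langle e_Y-\hat\pi(X),c(X,\hat\pi(X))\rangle$ is small for every test in a finite family.

When $v<1/2$, define

$$\rho_j=\frac{1/2-v}{1/2-\pi_j}\in(0,1],\qquad j=1,\dots,J,$$

and put $\rho=0$ otherwise. Write $\circ$ for the coordinatewise product, $\mathbf 1$ for the vector of ones and $I(\cdot)$ for an indicator. Suppressing $x$, let $\mathcal C$ consist of

$$
\begin{aligned}
c^{0}&=-e_a,\\
c^{1}_{s}&=h^{(s)}-\pi,\\
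c^{2}_{s,u}&=I(1/2\le v\le u/n)\,(2h^{(s)}_a-1)\,e_a,\\
c^{3}_{s}&=\tfrac13\,\rho\circ\{2h^{(s)}+(2h^{(s)}_a-1)e_a\},\\
c^{4}_{r,s,s'}&=\rho\circ h^{(r)}\circ\{h^{(s)}-\langle h^{(s)},h^{(s')}\rangle\mathbf 1\},
\end{aligned}
\tag{1}
$$

where $r,s,s'\in\{1,\dots,p\}$ and $u\in\{1,\dots,n\}$. There are $N=1+2p+np+p^3$ tests. Set $L=\lceil n\log J\rceil$, $\lambda=\sqrt{2\log J/L}$ and $\nu=\sqrt{\log N/(2n)}$.

---

**Algorithm 1** Forecasts at $x$, given a probability vector $\alpha$ on $\mathcal C$.

1. Start from $\pi^{(1)}=\mathbf 1/J$.
2. For $l=1,\dots,L$, compute $z^{(l)}=\sum_c\alpha(c)\,c(x,\pi^{(l)})$ and define $\pi^{(l+1)}\in\Delta$ by $\pi^{(l+1)}_j\propto\pi^{(l)}_j\exp(\lambda z^{(l)}_j)$.
3. Return $\pi^{(l)}(x;\alpha)=\pi^{(l)}$ for $l=1,\dots,L$.

---

**Algorithm 2** Reweighting the tests.

1. Let $\alpha_1$ be uniform on $\mathcal C$.
2. For $i=1,\dots,n$:

   (a) Obtain $\pi^{(il)}=\pi^{(l)}(X_i;\alpha_i)$, $l=1,\dots,L$, from Algorithm 1.

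   (b) Compute $R_i(c)=L^{-1}\sum_l\langle e_{Y_i}-\pi^{(il)},c(X_i,\pi^{(il)})\rangle$ for every test.

   (c) Set $\alpha_{i+1}(c)\propto\alpha_i(c)\exp\{\nu R_i(c)\}$.
3. Draw $i\le n$ and $l\le L$ uniformly and independently, and output $\hat\pi(\cdot)=\pi^{(l)}(\cdot\,;\alpha_i)$.

---

A direct implementation takes $O(nLNJ)$ arithmetic operations. For $\delta\in(0,1)$, put

$$\varepsilon_n=5\sqrt{2\log(N/\delta)/n}.$$

A *majority forecast* is a measurable map $f$ into $\Delta$ whose largest coordinate $f_k$, where $k=k(x)=a(f(x))$, is at least $1/2$ almost surely. A *link* is a nondecreasing function $g:[1/2,1]\to[1/2,1]$. It need not be continuous.

**Theorem 1.** *For every distribution of $(X,Y)$, with probability at least $1-\delta$ the output of Algorithm 2 has both of the following properties.*

*(a) $\mathrm{MSPE}(\hat\pi)\le\min_{w\in\mathcal W}\mathrm{MSPE}(h^w)+2\varepsilon_n$.*

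*(b) Simultaneously for all majority forecasts $f$, links $g$, weights $w\in\mathcal W$ and $\gamma\in(0,1/2]$,*

$$\mathrm{HR}(\hat\pi)\ge E\big[g(f_k)I(f_k\ge\tfrac12+\gamma)\big]-\frac{7\varepsilon_n+36\,E\|h^w-f\|_\infty+6\,E\{g(f_k)-q_k\}_+}{\gamma}. \tag{2}$$

Part (a) has the familiar rate of high dimensional convex aggregation (Juditsky and Nemirovski, 2000). Part (b) is the main result. To compare it with the Bayes rule we use three conditions.

**Condition 1.** *There are a majority forecast $f$ and a link $g$ such that $q_k=g(f_k)$ almost surely.*

**Condition 2.** *$\min_{w\in\mathcal W}E\|h^w-f\|_\infty\le r_n$.*

**Condition 3.** *For some $A,\beta>0$, $\Pr(f_k<1/2+\gamma)\le A\gamma^\beta$ for all $\gamma\in(0,1/2]$.*

Condition 1 restricts a single coordinate of $q(x)$. The probability $1-g(f_k)$ may be divided among the other categories in any way, depending on $x$. The unknown link accommodates the miscalibration that linear pooling is known to cause (Ranjan and Gneiting, 2010). Condition 2 absorbs the estimation error of the candidates and small violations of the majority requirement. Condition 3 is a soft margin condition. None of them requires a candidate, or an average of candidates, to be correctly specified.

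**Corollary 1.** *Under Conditions 1–3, with probability at least $1-\delta$,*

$$\mathrm{HR}^*-\mathrm{HR}(\hat\pi)\le(A+72)(\varepsilon_n+r_n)^{\beta/(1+\beta)}.$$

*If instead Condition 1 holds with $f=h^w$ for some $w\in\mathcal W$, and $f_k\ge1/2+\gamma$ almost surely, then with the same probability*

$$\mathrm{HR}^*-\mathrm{HR}(\hat\pi)\le7\varepsilon_n/\gamma. \tag{3}$$

**Remark 1.** Suppose that some average always gives the Bayes category probability at least $1/2+\gamma$, and that $q_k\ge1-\eta$ with $\eta\le1/2$. The constant link $g=1-\eta$ in (2) gives a misclassification rate of at most $\eta+7\varepsilon_n/\gamma$. Thus the guarantee known for two categories extends to any $J$, over the whole range of bounded noise. When the candidates are hard classifiers, this assumption on the average is, by the minimax theorem, the weak learning condition of AdaBoost.M1 (Freund and Schapire, 1997) for the Bayes labels.

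**Remark 2.** The tests $c^4$ generate the cubic map

$$T_j(t)=t_j(t_j-\|t\|^2),\qquad t\in\Delta. \tag{4}$$

This is the change in the probability of category $j$ when one draw from $t$ is replaced by the majority of three draws, with ties broken at random (Becchetti et al., 2017). Its coordinates sum to zero. If $t_k\ge1/2$, only the $k$th coordinate can be positive. These two facts drive the proof.

For two categories the argument also covers Euclidean margins, which is the setting of Chandrasekaran et al. (2024).

**Corollary 2.** *Let $J=2$ and $\|X\|\le1$. Suppose that a unit vector $\theta^*$ satisfies $|\langle\theta^*,X\rangle|\ge2\gamma$ almost surely, and put $f=\tfrac12(1+\langle\theta^*,X\rangle,\,1-\langle\theta^*,X\rangle)$. Suppose also that $q_k\ge g(f_k)$ for an unknown link $g$. Then a polynomial-time procedure using $O(\gamma^{-2}\epsilon^{-2}\log\{1/(\gamma\epsilon\delta)\})$ observations returns a randomized classifier whose hit rate is at least $Eg(f_k)-\epsilon$, with probability at least $1-\delta$.*

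## 3 Sharpness of the results

### 3.1 The rate

With $\delta=1/n$, the bound (3) gives an expected loss of hit rate of order $\gamma^{-1}\sqrt{\log(np)/n}$. Unlimited computation would gain little.

**Theorem 2.** *Let $0<\gamma\le1/4$ and $p\ge\gamma^{-2}$. There are $p$ candidates such that, for every possibly randomized learning rule, some distribution satisfying the assumptions of (3) makes the expected value of $\mathrm{HR}^*-\mathrm{HR}$ at least*

$$\frac1{64}\min\left\{1,\sqrt{\frac{\log p}{n\gamma^2\log(1/\gamma)}}\right\}.$$

### 3.2 The order of the tests

A test has *order* $d$ if, for each fixed $\pi$, its coordinates are polynomials of degree at most $d$ in the candidate probabilities. The family (1) has order three. When the noise is moderate, order one is enough and the cost becomes linear in $p$. Let $\mathcal C'$ consist of the tests $c^0,c^1,c^2$ together with

$$I(v\le1/3)\,h^{(s)},\qquad I(1/3<v<1/2)\,(2h_a^{(s)}-1)e_a,\qquad s=1,\dots,p.$$

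**Theorem 3.** *Run Algorithm 2 with $\mathcal C'$, so that $N=1+3p+np$. Suppose that $f=h^w$ is a majority forecast and that $q_k\ge g(f_k)$ for a link with $g\ge2/3+\kappa$, where $\kappa>0$. With probability at least $1-\delta$, Theorem 1(a) holds and, for all $\gamma\in(0,1/2]$,*

$$\mathrm{HR}(\hat\pi)\ge E\big[g(f_k)I(f_k\ge\tfrac12+\gamma)\big]-\frac{2\varepsilon_n}{\kappa\gamma}.$$

The constants $2/3$ and $1/2$ cannot be lowered. Call a forecast *balanced to order* $d$ if $E\langle e_Y-\hat\pi(X),c(X,\hat\pi(X))\rangle=0$ for every test of order $d$.

**Theorem 4.** *Let $J=3$. In each case below there are a finitely supported distribution, a single candidate $f$ with a unique largest coordinate $f_k$ at every support point, and a constant forecast $\pi^\circ$ with the stated properties.*

*(a) For any $G\in[1/2,2/3)$: $f_k>1/2$ and $q_k=G$ everywhere, while $\pi^\circ$ is balanced to order one and has hit rate $1/3$.*

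*(b) For any $d\ge1$, $\tau<1/2$ and $\eta\in(0,1/2)$: $f_k>\tau$ and $q_k=1-\eta$ everywhere, while $\pi^\circ$ is balanced to order $d$ and has hit rate below $1/2$.*

Theorem 4 limits what balancing can guarantee. It is not a computational lower bound for all procedures.

## 4 Conclusion and discussion

Least squares weights can miss an average that classifies perfectly. Under a majority condition with an unknown monotone link, the Bayes hit rate can nevertheless be approached in polynomial time. The number of categories does not enter the statistical error, and the number of candidates enters logarithmically. The same forecast keeps the usual squared error guarantee whether or not the condition holds.

The results have limits. We treat the aggregation step, so fitting the candidates when there are more covariates than observations remains a separate task. The predictor is randomized and does not provide one interpretable weight vector. Violations of the conditions are charged at the rate $1/\gamma$ in (2), so the bound says little when a substantial part of the population has no dominant category. We have not studied numerical performance. Whether a single weight vector satisfying (3) can be computed in polynomial time is left open.

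## Appendix

We use the standard bound for exponential weights (Cesa-Bianchi and Lugosi, 2006, Theorem 2.2). Let $z_1,\dots,z_M$ be any sequence in $[-B,B]^K$. Let $\omega_i$ be the probability vector proportional to $\exp(\xi\sum_{i'<i}z_{i'})$, where $\xi=B^{-1}\sqrt{2\log K/M}$. Then

$$\max_j\frac1M\sum_{i=1}^M\{z_{ij}-\langle\omega_i,z_i\rangle\}\le B\sqrt{2\log K/M}. \tag{5}$$

**Lemma 1.** *Run Algorithm 2 with any family of $N\ge3$ tests. With probability at least $1-\delta$, every test in the family satisfies*

$$E\langle q(X)-\hat\pi(X),c(X,\hat\pi(X))\rangle\le\varepsilon_n. \tag{6}$$

*Proof.* Apply (5) to Algorithm 1 at $X_i$, with $B=1$, and take $j=Y_i$. This gives

$$\sum_c\alpha_i(c)R_i(c)\le\sqrt{2\log J/L}\le\sqrt{2/n}.$$

Since $|R_i(c)|\le2$, a second application of (5) yields

$$\frac1n\sum_iR_i(c)\le\sqrt{2/n}+2\sqrt{2\log N/n}\quad\text{for every }c.$$

Let $\bar R_i(c)$ be the conditional mean of $R_i(c)$ given the first $i-1$ observations. These observations determine $\alpha_i$, so $n^{-1}\sum_i\bar R_i(c)$ is the left side of (6). The martingale differences $\bar R_i(c)-R_i(c)$ lie in predictable intervals of length four. By the Azuma–Hoeffding inequality and a union bound, with probability at least $1-\delta$,

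$$\frac1n\sum_i\{\bar R_i(c)-R_i(c)\}\le2\sqrt{2\log(N/\delta)/n}\quad\text{for every }c.$$

Adding the last two displays and using $\log N\ge1$ proves (6). ∎

Now fix a link $g$ and $\gamma\in(0,1/2]$. Define

$$\mu(y)=\sup\big(\{\gamma\}\cup\{z-\tfrac12:z\in[\tfrac12,1],\ g(z)\le y\}\big),\qquad\bar v=\lceil nv\rceil/n .$$

The function $\mu$ is nondecreasing, with values in $[\gamma,1/2]$. For $t,\pi\in\Delta$, with $T$ as in (4), put

$$S(t,\pi)=\frac4\gamma T(t)+2t+(2t_a-1)e_a,\qquad
P(t,\pi)=\begin{cases}\dfrac{t_a-1/2}{\mu(\bar v)}\,e_a,&v\ge1/2,\\[2mm] \rho\circ S(t,\pi),&v<1/2.\end{cases}$$

**Lemma 2.** *Let $t,q\in\Delta$ and an index $k$ satisfy $m:=t_k-1/2\ge0$ and $q_k\ge G:=g(t_k)$. Then, for every $\pi\in\Delta$,*

$$\langle q-\pi,P(t,\pi)\rangle\ge G\,I(m\ge\gamma)-v-1/n. \tag{7}$$

*Proof.* **Case 1: $v\ge1/2$.** We first show that

$$(q_a-v)(t_a-\tfrac12)\ge(G-v)m. \tag{8}$$

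This is immediate if $a=k$. If $a\ne k$, then $1/2-t_a\ge m$ and

$$v-q_a\ge v-1+G\ge\max(0,G-v),$$

because $v$ and $G$ are both at least $1/2$. So (8) holds, and the left side of (7) is at least $(G-v)m/\mu(\bar v)$.

If $m<\gamma$, then $0\le m/\mu(\bar v)\le1$, and this quantity is at least $-v$.

Let $m\ge\gamma$. If $G\le\bar v$, the definition of $\mu$ gives $\mu(\bar v)\ge m$. If $G>\bar v$, every $z$ with $g(z)\le\bar v$ is smaller than $t_k$, so $\mu(\bar v)\le m$. In either case

$$(G-v)\frac m{\mu(\bar v)}\ge(G-\bar v)\frac m{\mu(\bar v)}\ge G-\bar v\ge G-v-\frac1n .$$

**Case 2: $v<1/2$.** Since $\rho_j(1/2-\pi_j)=1/2-v$ for every $j$,

$$\langle q-\pi,P(t,\pi)\rangle=\sum_j\rho_j(q_j-\tfrac12)S_j+(\tfrac12-v)\sum_jS_j. \tag{9}$$

We have $\sum_jT_j=0$, so $\sum_jS_j=1+2t_a\ge1$. The last term of (9) is therefore at least $1/2-v$. For $j\ne k$,

$$T_j\le t_j(t_j-t_j^2-t_k^2)\le t_j(\tfrac14-t_k^2)\le-mt_j, \tag{10}$$

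and consequently $T_k\ge0$. Moreover,

$$q_k-\tfrac12\ge G-\tfrac12\ge0,\qquad\tfrac12-q_j\ge G-\tfrac12\quad(j\ne k). \tag{11}$$

Let $m\ge\gamma$. By (10), $S_j\le-2t_j\le0$ for $j\notin\{a,k\}$. If $a\ne k$, then

$$S_a\le-4t_a+2t_a+2t_a-1=-1.$$

As the coordinates of $S$ sum to at least one, $S_k\ge1$. By (11), every term of the first sum in (9) is nonnegative. The term $j=a$ is at least $G-1/2$, because $\rho_a=1$ and $|S_a|\ge1$. Hence (9) is at least $G-v$.

Let $m<\gamma$. Split the first sum in (9) according to the three parts of $S$. The part from $T$ is nonnegative by (10) and (11). The part from $2t$ is at least $-\sum_{j\ne k}t_j\ge-1/2$. The remaining part is $(q_a-1/2)(2t_a-1)\ge0$. Hence (9) is at least $-v$. ∎

**Proof of Theorem 1.** Work on the event of Lemma 1.

For (a), note that

$$\|q-\pi\|^2-\|q-h^w\|^2=2\langle q-\pi,h^w-\pi\rangle-\|h^w-\pi\|^2\le2\sum_sw_s\langle q-\pi,c^1_s\rangle .$$

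Put $\pi=\hat\pi(X)$, take expectations and apply (6).

For (b), we first express $P(h^w,\pi)$ through the tests. Put $b_u=1/\mu(u/n)-1/\mu((u+1)/n)$ for $u<n$, and $b_n=1/\mu(1)$. Then

$$b_u\ge0,\qquad\sum_ub_u\le\frac1\gamma,\qquad\frac1{\mu(\bar v)}=\sum_ub_uI(v\le u/n).$$

It follows that

$$P(h^w,\pi)=\frac12\sum_{s,u}w_sb_u\,c^2_{s,u}+3\sum_sw_s\,c^3_s+\frac4\gamma\sum_{r,s,s'}w_rw_sw_{s'}\,c^4_{r,s,s'}.$$

The coefficients are nonnegative and depend on neither $x$ nor $\pi$. By (6),

$$E\langle q-\hat\pi,P(h^w,\hat\pi)\rangle\le\Big(\frac9{2\gamma}+3\Big)\varepsilon_n. \tag{12}$$

Next we bound the effect of the two approximations. For $t\in\Delta$ we have $-t_j(1-t_j)\le T_j(t)\le t_j^2(1-t_j)$, so $|T_j(t)|\le1/4$. For $t,t'\in\Delta$ we have $|\|t\|^2-\|t'\|^2|\le2\|t-t'\|_\infty$, so $|T_j(t)-T_j(t')|\le4\|t-t'\|_\infty$. Using $\gamma\le1/2$, we obtain

$$\|P(t,\pi)\|_\infty\le\frac3\gamma,\qquad\|P(t,\pi)-P(t',\pi)\|_\infty\le\frac{18}\gamma\|t-t'\|_\infty. \tag{13}$$

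Fix $x$ and write $G=g(f_k)$. Moving $q$ towards $e_k$ if necessary gives $q'\in\Delta$ with $q'_k\ge G$ and $\|q-q'\|_1=2(G-q_k)_+$. Apply Lemma 2 to $f$ and $q'$. By (13) and $\|q-\pi\|_1\le2$, for every $\pi$,

$$v\ge G\,I(f_k\ge\tfrac12+\gamma)-\frac1n-\langle q-\pi,P(h^w,\pi)\rangle-\frac{36\|h^w-f\|_\infty+6(G-q_k)_+}\gamma. \tag{14}$$

Finally, (6) for the test $c^0$ reads

$$\mathrm{HR}(\hat\pi)\ge E\,v(\hat\pi(X))-\varepsilon_n. \tag{15}$$

Put $\pi=\hat\pi(X)$ in (14), take expectations, and use (12) and (15). Since $1/n\le\varepsilon_n$ and $9/(2\gamma)+5\le7/\gamma$, we obtain (2). The event of Lemma 1 does not depend on $f$, $g$, $w$ or $\gamma$, so the bound holds for all of them at once. ∎

**Proof of Corollary 1.** Condition 1 gives $q_k\ge1/2$, so $\mathrm{HR}^*=Eg(f_k)$. By (2),

$$\mathrm{HR}^*-\mathrm{HR}(\hat\pi)\le\Pr(f_k<\tfrac12+\gamma)+(7\varepsilon_n+36r_n)/\gamma .$$

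This gives (3) at once. The first assertion is trivial if $\varepsilon_n+r_n>1$. Otherwise take $\gamma=\tfrac12(\varepsilon_n+r_n)^{1/(1+\beta)}$. ∎

**Proof of Corollary 2.** For $\|\theta\|\le1$, let $c_{u,\theta}$ be the test $c^2_{s,u}$ with $h^{(s)}$ replaced by $\tfrac12(1+\langle\theta,x\rangle,1-\langle\theta,x\rangle)$. Run Algorithm 2 with $N=n+1$ tests, using $c^0$ and $c_{u,\theta_{ui}}$, $u\le n$, in round $i$. The final forecast uses the tests of the round that is drawn.

The reward $R_i(c_{u,\theta})$ is linear in $\theta$, with gradient of norm at most one. Starting from $\theta_{u1}=0$, update $\theta_{ui}$ by a gradient ascent step of size $n^{-1/2}$, followed by projection onto the unit ball. The standard analysis of this update (Zinkevich, 2003) gives

$$\sum_iR_i(c_{u,\theta^*})\le\sum_iR_i(c_{u,\theta_{ui}})+\sqrt n.$$

The proof of Lemma 1 therefore gives (6) for the $n+1$ fixed tests $c^0$ and $c_{u,\theta^*}$, with $\varepsilon_n+n^{-1/2}$ in place of $\varepsilon_n$. When $J=2$ we always have $v\ge1/2$, so the proof of (2) uses only these tests. Thus

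$$\mathrm{HR}(\hat\pi)\ge Eg(f_k)-7(\varepsilon_n+n^{-1/2})/\gamma,$$

and the stated sample size follows. ∎

**Proof of Theorem 2.** We use Assouad's method. Code two categories as $\pm1$ and give the others probability zero. Let $K$ be the largest power of two not exceeding $1/(4\gamma^2)$, and put $B=\lfloor\log p/\log(2K)\rfloor\ge1$. Let $X$ be uniform on $M=BK$ points, arranged in $B$ blocks of size $K$. Since $K>1/(8\gamma^2)$ and $B\ge\log p/\{4\log(1/\gamma)\}$,

$$M\ge\frac{\log p}{32\gamma^2\log(1/\gamma)}. \tag{16}$$

Let $H_1,\dots,H_K$ be the rows of a Hadamard matrix. The candidates are the $(2K)^B\le p$ hard classifiers that equal one of $\pm H_1,\dots,\pm H_K$ on each block, repeated as needed.

Any $\sigma\in\{\pm1\}^K$ can be written as $\sum_r\theta_rH_r$ with $\sum_r\theta_r^2=1$, and hence $\|\theta\|_1\le\sqrt K$. Thus $\sigma/\|\theta\|_1$ is a convex combination of the signed rows. It gives the label $\sigma(x)$ probability at least $1/2+1/(2\sqrt K)\ge1/2+\gamma$. Taking product weights over the blocks shows that every $\sigma\in\{\pm1\}^M$ receives such a majority from some $h^w$.

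Let $\Pr_\sigma\{Y=\sigma(X)\mid X\}=1/2+\xi$, where $\xi=\tfrac14\min\{1,\sqrt{M/(2n)}\}$. The assumptions of (3) hold with a constant link. If $\sigma$ and $\sigma'$ differ at one point, the Kullback–Leibler divergence between the two sample laws is

$$\frac nM\,2\xi\log\frac{1+2\xi}{1-2\xi}\le\frac{16n\xi^2}M\le\frac12 .$$

By Pinsker's inequality their total variation distance is at most $1/2$. For uniformly distributed $\sigma$, any rule therefore differs from $\sigma(x)$ with probability at least $1/4$ at each $x$. Each such difference costs at least $2\xi/M$ in hit rate. The average loss is at least $\xi/2$, and (16) completes the proof. ∎

**Proof of Theorem 3.** The proof of Theorem 1(a) is unchanged. For the hit rate, keep the definition of $P$ when $v\ge1/2$, and use the notation of Lemma 2.

When $v\le1/3$, put $P=(2/\kappa)t$. Since $\langle q-\pi,t\rangle\ge q_kt_k-v\ge\kappa/2$, we have $\langle q-\pi,P\rangle\ge1$.

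When $1/3<v<1/2$, put $P=(t_a-1/2)e_a/(\kappa\gamma)$. If $a=k$, then $q_a-v\ge\kappa$ and $t_a-1/2=m$. If $a\ne k$, then $v-q_a\ge\kappa$ and $1/2-t_a\ge m$. In both cases $\langle q-\pi,P\rangle\ge m/\gamma\ge I(m\ge\gamma)$.

Thus (7) still holds. The function $P(h^w,\pi)$ is a nonnegative combination of tests in $\mathcal C'$, with total coefficient at most $1/(2\gamma)+2/\kappa+1/(2\kappa\gamma)$. By (6), (15) and $1/n\le\varepsilon_n$, the loss of hit rate is at most

$$\Big(2+\frac1{2\gamma}+\frac2\kappa+\frac1{2\kappa\gamma}\Big)\varepsilon_n\le\frac{2\varepsilon_n}{\kappa\gamma},$$

where we used $\kappa\le1/3$ and $\gamma\le1/2$. ∎

**Proof of Theorem 4.** (a) Let $X=(k,k')$ be uniform over ordered pairs of distinct categories, and put

$$f=\frac1{3G}e_k+\Big(1-\frac1{3G}\Big)e_{k'}.$$

Let $Y=k$ with probability $G$, and let $Y$ be the category outside $\{k,k'\}$ otherwise. Then $Ef_Y=1/3$. By permutation symmetry, $Y$ is uniform and $E(f\mid Y)=\mathbf 1/3$. Hence $\pi^\circ=\mathbf 1/3$ is balanced to order one, and its hit rate is $1/3$.

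(b) We use a divisibility argument of the kind introduced by Minsky and Papert (1969). We may assume that $\tau>1/3$. Put

$$\mathcal R_k=\{t\in\Delta:t_k>\tau,\ t_k>t_j\text{ for }j\ne k\},\qquad\mathcal Q_k=\{q\in\Delta:q_k=1-\eta\},$$

and let $\pi^\circ=(1/2-\eta/4,\ 1/2-\eta/4,\ \eta/2)$. Let $M(t)$ list the monomials of degree at most $d$, and set

$$\mathcal V=\{(q-\pi^\circ)M(t)^T:\ t\in\mathcal R_k,\ q\in\mathcal Q_k,\ k=1,2,3\}.$$

It suffices to show that $0$ lies in the convex hull of $\mathcal V$. A finite convex combination equal to $0$ defines a law for $X=(t,q)$, with $f(X)=t$ and $Y\mid X\sim q$. Under this law $\pi^\circ$ is balanced to order $d$. The constant monomial shows that $Y\sim\pi^\circ$, so the hit rate of $\pi^\circ$ is $1/2-\eta/4$.

Suppose that $0$ is not in the convex hull. By proper separation (Rockafellar, 1970, Theorem 11.3), some linear functional is nonnegative and not identically zero on $\mathcal V$. Hence there is a polynomial map $F$ into $\mathbb R^3$ with

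$$\langle q-\pi^\circ,F(t)\rangle\ge0\qquad(t\in\mathcal R_k,\ q\in\mathcal Q_k,\ k=1,2,3), \tag{17}$$

and with strict inequality somewhere. Subtracting $\langle\pi^\circ,F\rangle\mathbf 1$, we may assume that $\langle\pi^\circ,F\rangle\equiv0$.

Use $z=t_1-t_2$ and $t_3$ as coordinates on the simplex. Write $F=z^iF_0$, where $i\ge0$ and $F_0$ is not identically zero on the line $z=0$. Then $F_0$ vanishes at only finitely many points of that line, and $\langle\pi^\circ,F_0\rangle\equiv0$.

Suppose that $i$ is odd. Choose a point of the line with $1/2<t_3<1$ at which $b=F_0(t)\ne0$. It can be approached within $\mathcal R_3$ from both sides of the line. By (17), $\langle q,b\rangle=0$ for all $q\in\mathcal Q_3$. Since $\mathcal Q_3$ and $\pi^\circ$ span $\mathbb R^3$, this forces $b=0$, a contradiction.

Suppose that $i$ is even. Choose a point with $t_1=t_2\in(\tau,1/2)$ at which $b=F_0(t)\ne0$. It can be approached from $\mathcal R_1$ and from $\mathcal R_2$. By (17), $b$ has a nonnegative inner product with each of

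$$(1-\eta,\eta,0),\quad(1-\eta,0,\eta),\quad(\eta,1-\eta,0),\quad(0,1-\eta,\eta).$$

These four vectors average to $\pi^\circ$, so all four inner products vanish. They span $\mathbb R^3$, so again $b=0$. This contradiction completes the proof. ∎
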